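# Heads Scale with Dimension, Not Size: Simulating the GD-WL on Real Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph transformers often receive distances only through an additive attention bias, one number per head and pair of nodes. Stoll, Müller, and Morris (2025) showed that such a model simulates the Generalized-Distance Weisfeiler–Leman algorithm (GD-WL), for rational distances and with weights chosen for the input graph. For real distances, the known route through injective multiset encodings needs a number of heads linear in the number $n$ of nodes. We show that the number of heads is instead governed by the dimension $k$ of the distance. A single transformer with $4k+4$ heads simulates the GD-WL on all inputs with at most $n$ nodes, and $k-1$ heads are necessary at any depth and width. In particular, 16 heads suffice for point clouds in $\mathbb R^3$, whatever their size. With $O(k^3)$ heads, $t$ rounds take $t+O(\log n)$ layers. For rational distances, one head and four embedding dimensions suffice for graphs of all sizes. We also determine the exact expressivity of every fixed analytic bias.

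## 1 Introduction

Distances are a common way to give structure to a transformer. They may be combinatorial, like shortest-path distances (Ying et al., 2021), or geometric, like the distances between atoms. The GD-WL of Zhang et al. (2023) is the usual measure of what such models can distinguish. Stoll et al. (2025) proved that their Generalized-Distance Transformer (GDT), which uses unmodified softmax attention, is equivalent to the GD-WL.

Their theorem leaves three gaps. First, the *weights depend on the graph*, whereas one model has to serve all inputs. Second, the *distances must be rational*, which excludes general geometric data. Third, the *upper bound ignores the number of heads* $h$, although $h$ fixes the size of the $n\times n\times h$ bias tensor. These gaps interact. A continuous injective encoding of $n$ real numbers needs $n$ coordinates (Wagstaff et al., 2019), so one might expect a single model for all real inputs to need about $n$ heads.

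**Present work.** We close all three gaps and show that this expectation fails for low-dimensional distances. Specifically,

1. one GDT with $4k+4$ heads simulates the GD-WL on all $n$-node inputs with a $k$-dimensional real distance and arbitrary rational labels;
2. this number of heads is optimal up to a constant factor, and for fixed $k$ so is the embedding dimension;
3. with $O(k^3)$ heads, the simulation lags behind the GD-WL by only $O(\log n)$ layers; and
4. for a fixed analytic bias, the GDT is exactly as expressive as a weighted color refinement, which can be strictly weaker than the GD-WL.

*The number of heads that biased attention needs is set by the dimension of the distance, not by the size of the graph.*

**Related work.** Zhang et al. (2023) simulate the GD-WL with a modified attention and one head per distance value. Black et al. (2024) relate transformers with general relative encodings to WL variants. The closest work is Stoll et al. (2025), who handle standard attention through the Lindemann–Weierstrass theorem and a `[cls]` token.

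For message passing on discrete inputs, Amir et al. (2023) and Bravo et al. (2024) obtain constant width, and Aamand et al. (2022) bound the precision. Our rational case combines the method of Amir et al. with that of Stoll et al.; our main contribution is the real case. There, Hordan et al. (2024) simulate Euclidean WL tests in $\mathbb R^3$ with $6n+1$ geometry-dependent features. Dym et al. (2026) separate all point clouds with a stronger geometric architecture, using a number of parallel copies linear in the dimension of the input space, and hence in $n$. We know of no earlier size-independent bound on the number of distance-dependent channels that covers all point clouds.

Weighted color refinement appears in Grohe et al. (2014). Counting degrees of freedom by transcendence degree is standard in rigidity theory (Király et al., 2013). Our key inequality resembles the rank bounds of Barak et al. (2011) in spirit, and it uses a sensitivity bound as in Langberg and Schulman (2010).

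## 2 Generalized-Distance Transformers on real distances

We first fix the inputs and the model, and then state our main result.

### 2.1 Distances and Weisfeiler–Leman variants

Fix $m\ge1$. A graph $G$ carries node labels $\ell\colon V(G)\to\mathbb Q^m$ and a distance
$$d(u,v)=(a_{uv},D_{uv})\in\mathbb Q^m\times\mathbb R .$$
The *rational part* $a$ is arbitrary. It can hold adjacency, edge labels, or the shortest-path distances, resistance distances, and random-walk probabilities of an unweighted graph. The *real part* $D$ is symmetric with zero diagonal. The distance has *dimension at most $k$* if there are points $x_u\in\mathbb R^k$ and signs $\varepsilon_i\in\{\pm1\}$ with
$$D_{uv}=\sum_{i=1}^k\varepsilon_i\,(x_{ui}-x_{vi})^2. \tag{1}$$

Squared Euclidean distances in $\mathbb R^k$ are the main example, and $k=0$ is the rational case. Every $D$ on $n$ nodes has dimension at most $n-1$. To see this, fix a node $o$ and diagonalize the Gram matrix $\Gamma_{uv}=(D_{uo}+D_{vo}-D_{uv})/2$, where $u,v\neq o$. We write $\mathcal G_{n,k}$ for the graphs with at most $n$ nodes and dimension at most $k$.

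The GD-WL starts from $\chi^0(u)=\ell(u)$ and computes
$$\chi^{t+1}(u)=\Big(\chi^t(u),\ \{\!\!\{(d(u,v),\chi^t(v)):v\in V(G)\}\!\!\}\Big).$$
Colors are comparable across graphs. Retaining $\chi^t(u)$ can only strengthen the test, and it changes nothing if $d$ identifies the diagonal.

### 2.2 Recalling the GDT

**Tokens.** There is one token per node, with initial embedding $X^0_u$ computed from $\ell(u)$ by an MLP. There is also a `[cls]` token with a learned initial embedding.

**Attention.** For nodes $u,v$, the bias of head $j\in[h]$ is $B^j_{uv}=\rho_j(d(u,v))$, where $\rho\colon\mathbb R^{m+1}\to\mathbb R^h$ is a neural network. For pairs involving `[cls]`, the bias depends only on $j$ and on which of the two tokens is `[cls]`. As in Stoll et al. (2025), all layers share the bias. A layer computes
$$X'=X^t+\mathsf{MHA}(X^t,B),\qquad X^{t+1}=X'+\mathsf{MLP}(X').$$
Head $j$ outputs $\mathsf{softmax}(A^j+B^j)X^tW_V^j$, where $A^j$ holds the scaled query–key products. The head outputs are concatenated and linearly projected.

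Our constructions use two-layer MLPs with any analytic non-polynomial activation $\sigma\colon\mathbb R\to\mathbb R$, such as GELU. Like the proof of Stoll et al., they omit LayerNorm. Our impossibility results hold with or without it.

**Weighted refinement.** Let $K_j=\exp\circ\rho_j$, and write $K_j(u,v)=\exp(B^j_{uv})$ for tokens $u,v$. The *weighted refinement* of the bias starts from $\xi^0(u)=\ell(u)$, gives `[cls]` a special color, and computes
$$\xi^{t+1}(u)=\Big(\xi^t(u),\ \Big(\sum_{v:\ \xi^t(v)=\gamma}K_j(u,v)\Big)_{j,\gamma}\Big). \tag{2}$$
Here $\gamma$ ranges over all colors and $v$ over the tokens of the graph containing $u$.

### 2.3 The expressive power of the GDT with few heads

We say that *layer $T$ captures round $t$* on a class of graphs if $X^T_u=X^T_w$ implies $\chi^t(u)=\chi^t(w)$, for all nodes $u,w$ of any two graphs in the class.

**Theorem 1 (informal).** *Each of the first three statements holds with one set of weights for the whole class.*

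1. *A GDT with $4k+4$ heads and $2n$ layers captures every round of the GD-WL on $\mathcal G_{n,k}$.*
2. *With $8(k+2)^3$ heads, layer $t+O(\log n)$ captures round $t$ on $\mathcal G_{n,k}$.*
3. *For rational distances, with one head and four embedding dimensions, layer $t$ captures round $t$ on graphs of all sizes.*
4. *Every GDT is bounded by the weighted refinement of its bias, which is bounded by the GD-WL. For every analytic bias, the first bound is attained on $\mathcal G_{n,k}$.*

Appendix B contains the formal statements and proofs.

With few heads, no layer is injective on multisets of real distances. Call the difference of two multisets *hidden* if every $K_j$ sums to zero over it. We compare two counts on the distances between two color classes.

- For a generic bias, hiding $r$ linearly independent differences requires these distances to have at least $hr$ degrees of freedom.
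- If the multisets seen from the two classes vary in only $r$ directions, the distances have fewer than $(k+1)(2r+2)$ degrees of freedom, however large the classes are.

Once the weighted refinement is stable, every difference within a class is hidden. For $h\ge4k+4$, the two counts then force $r=0$.

> **Insight 1:** Attention can attain the power of the GD-WL without encoding multisets of distances injectively.

## 3 The expressive power of attention heads

We now show that the resources in Theorem 1 cannot be reduced by much; see Appendix C for the proofs.

**Heads, depth, and width.** The following bounds already hold for Euclidean point clouds with trivial labels.

**Theorem 2.** *Consider a GDT with $h$ heads whose bias and activations are continuous.*

1. *Let $k\le n-1$ be odd and $h<k$. Then two graphs in $\mathcal G_{n,k}$ are distinguished by one round of the GD-WL but have identical node and `[cls]` embeddings in every layer.*
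2. *If $h<n-1$, then layer 1 does not capture round 1 on $\mathcal G_{n,1}$.*
3. *If the embedding dimension is less than $n-1$, then no layer captures round 1 on $\mathcal G_{n,1}$.*

Thus, for $k\le n-1$, the optimal number of heads lies between $k-1$ and $4k+4$. By the second statement, some lag behind the GD-WL is unavoidable with few heads, even on a line. For unrestricted real distances with no rational part and even $n$, the first statement and Theorem 4(d) below show that exactly $n-1$ heads are needed.

> **Insight 2:** Simulating the GD-WL in dimension $k\geq 1$ takes $\Theta(k)$ heads. Neither depth nor width can replace them.

**Local and global distances.** Theorem 1 relies on the bias seeing the real distance of every pair.

**Proposition 3.** *Suppose the nodes lie on a line, but squared distances are supplied only along edges. Then any GDT with a continuous bias needs at least $\lfloor\log_2 n\rfloor$ heads to capture round 1, at any layer, on all such graphs with at most $n$ nodes.*

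> **Insight 3:** Supplying all pairwise distances can lower the number of heads required.

## 4 Limitations

We assume exact real arithmetic and make no claims about margins or training. For $k\ge1$, the embedding dimension necessarily grows with $n$, and our bias network has $O(n^2)$ hidden units. We do not know whether a linear bias with $O(k)$ heads suffices. We also leave open the factor of four between our bounds, and whether $O(k)$ heads allow a logarithmic lag. The depth-independent lower bounds on heads use that the bias is shared across layers. Finally, the GD-WL itself does not distinguish all point clouds in $\mathbb R^3$ (Pozdnyakov and Ceriotti, 2022).

## 5 Conclusion

We extended the equivalence of the GDT and the GD-WL from one graph with rational distances to all graphs of a given size with real distances. The required number of heads is linear in the dimension of the distance and independent of the number of nodes. For a given analytic bias, weighted refinement describes exactly what the model can distinguish.

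## A Background

**Notation.** We identify a finite multiset with its multiplicity vector $\mu$ and write $\langle\mu,\varphi\rangle=\sum_\delta\mu(\delta)\varphi(\delta)$. Unmarked norms are Euclidean for vectors and Frobenius for matrices. "Almost every" refers to Lebesgue measure.

**Number theory.** For a finite collection $\Lambda$ of real numbers or vectors, $\operatorname{td}(\Lambda)$ is the transcendence degree over $\mathbb Q$ of the field generated by all their entries. A *derivation* is an additive map $\partial\colon\mathbb R\to\mathbb R$ with $\partial(xy)=x\,\partial y+y\,\partial x$. Derivations vanish on $\mathbb Q$ and form a real vector space. We apply them to matrices entrywise.

A derivation can be prescribed freely on an algebraically independent set, and this determines it on all numbers algebraic over that set (Lang, 2002, Chapter VIII, §5). Hence, for finite $\Lambda\subset\mathbb R$,
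$$\operatorname{td}(\Lambda)=\dim\{\partial|_\Lambda:\partial\text{ a derivation}\}. \tag{3}$$

The Lindemann–Weierstrass theorem states that the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers (Baker, 1990, Theorem 1.4).

**Blocks.** Given graphs $G,H\in\mathcal G_{n,k}$, let $U$ be the disjoint union of their node sets, taking two copies if $G=H$. For $R,C\subseteq U$, we define:

- $\Pi(R,C)$, the set of pairs $(u,v)\in R\times C$ with $u$ and $v$ in the same graph;
- $\operatorname{td}(R,C)=\operatorname{td}\{D_{uv}:(u,v)\in\Pi(R,C)\}$;
- $\mu_u^C$, the multiset of all $d(u,v)$ with $v\in C$ in the same graph as $u$;
- $r(R,C)=\dim\operatorname{span}\{\mu_u^C-\mu_w^C:u,w\in R\}$.

The vectors $\mu_u^C$ with $u\in R$ span a space of dimension at most $r(R,C)+1$.

An *$s$-class* is the set of all nodes in $U$ with a given $\xi^s$-color. By (2), if $u,w$ lie in one $(s+1)$-class and $C$ is an $s$-class, then
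$$\langle\mu_u^C-\mu_w^C,K_j\rangle=0\quad\text{for all }j\in[h]. \tag{4}$$

## B Proving that few heads can simulate the GD-WL

### B.1 Lower bound on the expressivity of the GDT

**Stating the main result.** The following theorem contains the first three statements of Theorem 1.

**Theorem 4.** *Let $n\ge2$. In each case below, and for any number of layers, there is a GDT with $h$ heads, embedding dimension $4h(kn+1)$, and MLP hidden dimension $2kn+1$ with the stated property.*

*(a) If $k\ge1$ and $h\ge4k+4$, then layer $2n$ captures every round on $\mathcal G_{n,k}$.*

*(b) If $k\ge1$ and $h\ge8(k+2)^3$, then round $t$ is captured on $\mathcal G_{n,k}$ by layer*
$$t+\Big\lfloor\frac{\log n}{\log\big(h/(4k+8)\big)}\Big\rfloor .$$

*(c) If $k=0$ and $h=1$, then layer $t$ captures round $t$ on $\bigcup_n\mathcal G_{n,0}$.*

*(d) If $h=n-1$, then layer $t$ captures round $t$ on the graphs in $\mathcal G_{n,k}$ with $a\equiv0$.*

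*In (a) and (b), $\rho$ is a two-layer MLP with $4n^2+1$ hidden units. In (c) and (d), it is linear. Whenever a layer captures round $t$, the `[cls]` embedding one layer later determines the multiset of $\chi^t$-colors.*

**Proof overview.** Proposition 5 replaces the network by the weighted refinement. Lemma 7 shows that hidden differences require a large transcendence degree. Lemmas 8 and 9 bound this degree from above, giving (a) and (b), respectively. The auxiliary Lemmas 11–13 are proved in Appendix D.

**Realizing the weighted refinement.** We adapt the finite-witness method of Amir et al. (2023). As in Hordan et al. (2024), we apply it to the input coordinates, so that the width does not grow with the depth.

**Proposition 5.** *For every analytic $\rho$, there is a GDT with this bias and the dimensions of Theorem 4 such that $X^t_u=X^t_w$ if and only if $\xi^t(u)=\xi^t(w)$, for all $t$ and all tokens $u,w$ of graphs in $\mathcal G_{n,k}$. For $k=0$, one GDT serves all $n$.*

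*Proof.* The "if" direction holds for every GDT by Proposition 10. For the converse, let $p=2kn+1$.

We split each embedding as $(\iota_u,c_u,o_u)$, padded with zeros. Here $\iota_u$ is 1 for `[cls]` and 0 otherwise, $c_u\in\mathbb R^p$, and $o_u\in\mathbb R^{h(p+1)}$ is initially zero. This fits into $2h(p+1)=4h(kn+1)$ dimensions. Query and key weights are zero. Each head takes $(\iota_v,c_v)$ as its value and adds its output to its own part of $o_u$. The MLP writes only to $c_u$.

For a pair of graphs, there are countably many choices of the orders, labels, rational parts, and signs in (1). Once these are fixed, all embeddings are analytic functions of the point coordinates $z\in\mathbb R^\Delta$, where $\Delta\le2kn<p$. For $k=0$, we have $\Delta=0$, and the choices remain countable when $n$ is unbounded.

Let $u$ be a token of the first graph and $w$ a token of the second. We consider two kinds of weight functions $\lambda$ on the tokens of both graphs:

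- $\lambda=1_u-1_w$;
- for some $j$, $\lambda_v=K_j(u,v)$ on the first graph and $\lambda_v=-K_j(w,v)$ on the second.

We maintain, for all pairs of graphs and all such $\lambda$, the invariant
$$\sum_v\lambda_vc_v^t=0\quad\Longrightarrow\quad\sum_{v:\ \xi^t(v)=\gamma}\lambda_v=0\ \text{ for every color }\gamma. \tag{5}$$
For the first kind, (5) says that $c^t_u=c^t_w$ implies $\xi^t(u)=\xi^t(w)$, which proves the proposition.

*Encoding.* Let $y_v$ and $\bar c_v\in\mathbb R^p$ be analytic in $z$, and suppose that $y_v$ determines $\xi^t(v)$. Put
$$c^t_{vi}=\bar c_{vi}+\alpha_i\,\sigma(\langle\eta_i,y_v\rangle+b_i),\qquad i\in[p].$$
Apply Lemma 11 to
$$F_i(z;\alpha,\eta,b)=\sum_v\lambda_v\big(\bar c_{vi}+\alpha\,\sigma(\langle\eta,y_v\rangle+b)\big).$$
Almost every choice of $(\alpha_i,\eta_i,b_i)_{i\le p}$ works for all of the countably many cases at once. For such a choice, $\sum_v\lambda_vc^t_v=0$ implies $F_i(z;\cdot)\equiv0$ for some $i$.

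Differentiating in $\alpha$ and applying Lemma 12 shows that $\lambda$ sums to zero on each level set of $y$. Every color class is a union of such sets, so (5) holds. For $t=0$, we take $\bar c=0$ and $y_v=(\iota_v,\ell(v))$, with label $0$ for `[cls]`.

*Attention.* Assume (5) for $t$, and let $y_v=X'_v$ be the state after the next attention sublayer. Suppose that $y_u=y_w$. Then $c^t_u=c^t_w$, so $\xi^t(u)=\xi^t(w)$ and $X^t_u=X^t_w$. Hence each head $j$ has the same output at $u$ and $w$.

With $Z_j(u)=\sum_vK_j(u,v)$, the output at $u$ is
$$\frac1{Z_j(u)}\Big(K_j(u,\mathtt{[cls]}),\ \sum_vK_j(u,v)\,c^t_v\Big).$$
Since $\iota_u=\iota_w$, we have $K_j(u,\mathtt{[cls]})=K_j(w,\mathtt{[cls]})$. The first coordinate therefore gives $Z_j(u)=Z_j(w)$, so the unnormalized sums agree. By (5) for the second kind of weights, $\xi^{t+1}(u)=\xi^{t+1}(w)$.

Thus $y_v$ determines $\xi^{t+1}(v)$. The residual MLP now performs the encoding step with $\bar c=c^t$, which gives (5) for $t+1$. ∎

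**Generic biases.** Next, we quantify what it takes to hide a difference from all heads.

**Definition 6.** A bias $\rho$ is *$N$-generic* if the following holds for every $\Lambda\subset\mathbb Q^m\times\mathbb R$ with $|\Lambda|\le N$. Whenever $\nu_1,\dots,\nu_r\in\mathbb Z^\Lambda$ are linearly independent and $\langle\nu_i,K_j\rangle=0$ for all $i,j$, we have $hr\le\operatorname{td}(\Lambda)$.

**Lemma 7.** *Let $M=2N+1$ and $\rho_j(\delta)=\sum_{l=1}^M\theta_{jl}\,\sigma(\langle\eta_l,\delta\rangle+b_l)$. For almost every $(\eta,b)$, and then almost every $\theta$, the bias $\rho$ is $N$-generic.*

*Proof.* Let $\psi(\delta)\in\mathbb R^M$ be the vector of hidden activations. For $N'\le N$ and $a_1,\dots,a_{N'}\in\mathbb Q^m$, apply Lemma 11 to $M$ copies of
$$\sum_{i\le N'}\lambda_i\,\sigma(\langle\eta,(a_i,D_i)\rangle+b),\qquad z=(D_i,\lambda_i)_i\in\mathbb R^{2N'}.$$
Together with Lemma 12, this shows that, for almost every $(\eta,b)$, the map $\psi$ sends any set of at most $N$ points of $\mathbb Q^m\times\mathbb R$ to linearly independent vectors. Fix such $(\eta,b)$.

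Let $\Lambda=\{\delta_1,\dots,\delta_{N'}\}$ have transcendence degree $f$. Choose a transcendence basis $z^0\in\mathbb R^f$ among its real parts. Each remaining real part is a simple root of $P(z^0,\cdot)$ for some polynomial $P$ with rational coefficients.

By the implicit function theorem, $(\delta_i)_i=\omega(z^0)$ for an analytic map $\omega$ on an open ball $\Omega\subset\mathbb R^f$ with rational center and radius. Its rational parts are constant, and its real parts are coordinates of $z$ or roots of these polynomials. For $\Omega$ small enough, the points $\omega_i(z)$ are pairwise distinct throughout $\Omega$. If $f=0$, then $\Omega$ is a point. Only countably many pairs $(\Omega,\omega)$ arise, since a nonzero polynomial has finitely many analytic root functions on a ball.

Fix one such pair and an integer $r\times N'$ matrix $\nu$ of rank $r$, with $hr>f$. Define $\Phi\colon\Omega\times\mathbb R^{hM}\to\mathbb R^{hr}$ by
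$$\Phi_j(z,\theta)=\nu\cdot\big(K_j(\omega_i(z))\big)_{i\le N'},\qquad j\in[h].$$
Among the parameters, $\Phi_j$ depends only on $\theta_j$. Its derivative in $\theta_j$ is $\nu\,\operatorname{diag}\big(K_j(\omega_i(z))\big)\,\Psi$, where $\Psi$ has the linearly independent rows $\psi(\omega_i(z))$. This product has rank $r$, so $\Phi$ is a submersion.

The zero set of $\Phi$ is therefore empty or a manifold of dimension $f+hM-hr<hM$. Its projection to $\theta$ has measure zero. Every $\theta$ outside these countably many null sets gives an $N$-generic bias. ∎

**Counting degrees of freedom.** The next lemma is the core of the proof. Its bound does not involve $n$.

**Lemma 8.** *For all $R,C\subseteq U$,*
$$\operatorname{td}(R,C)<(k+1)\big(r(R,C)+r(C,R)+2\big).$$

*Proof.* We may assume that $\Pi=\Pi(R,C)$ is nonempty. Let $\Lambda=\{D_{uv}:(u,v)\in\Pi\}$, and equip $\mathbb R^\Lambda$ with the inner product
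$$(s,s')=\sum_{(u,v)\in\Pi}s(D_{uv})\,s'(D_{uv}).$$

Fix one of the two graphs. For $s\in\mathbb R^\Lambda$, let $S$ be the matrix with entries $s(D_{uv})$, whose rows and columns are that graph's nodes in $R$ and $C$, respectively. Let $P$ be the orthogonal projection onto the span of the constant function and the $k$ coordinate functions $u\mapsto x_{ui}$ on the row set. Define $Q$ likewise on the column set. Both have rank at most $k+1$. Put
$$W=\{s\in\mathbb R^\Lambda:(I-P)S(I-Q)=0\text{ in both graphs}\}.$$

The constant functions lie in $W$. So does $\partial|_\Lambda$ for every derivation $\partial$. Indeed, with $\pi_u=\sum_i\varepsilon_ix_{ui}^2$, equation (1) gives
$$\partial D_{uv}=\partial\pi_u+\partial\pi_v-2\sum_i\varepsilon_i\big(x_{ui}\,\partial x_{vi}+x_{vi}\,\partial x_{ui}\big),$$
and each summand is annihilated by $I-P$ on the left or by $I-Q$ on the right. By (3), $\operatorname{td}(R,C)\le f:=\dim W$.

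Choose an orthonormal basis $s_1,\dots,s_f$ of $W$ with $s_1$ constant, and let $S_1,\dots,S_f$ be the corresponding matrices. Every $s\in W$ satisfies
$$\|S\|^2=\|SQ\|^2+\|PS\|^2-\|PSQ\|^2 .$$
Moreover, $PS_1Q=S_1$. Summing over the basis and both graphs gives
$$f\le\sum_{\text{graphs}}\ \sum_{l=1}^f\big(\|S_lQ\|^2+\|PS_l\|^2\big)-1. \tag{6}$$

For $u\in R$, let $T_u$ map $s\in W$ to row $u$ of $S$ in the graph containing $u$, and put $g_s(u)=\|T_us\|^2$. The map $QT_u$ has rank at most $k+1$. Its squared Frobenius norm is thus at most $k+1$ times its squared operator norm, so
$$\sum_{l=1}^f\|QT_us_l\|^2\le(k+1)\max_{s\in W,\ (s,s)=1}g_s(u). \tag{7}$$

Now $g_s(u)=\sum_vs(D_{uv})^2$ is a linear function of $\mu_u^C$. Hence all the functions $g_s$ lie in
$$\mathcal F=\{u\mapsto\langle\mu_u^C,\varphi\rangle:\varphi\text{ arbitrary}\}\subseteq\mathbb R^R,$$
a space of dimension at most $r(R,C)+1$. They are nonnegative, and $\sum_{u\in R}g_s(u)=(s,s)$.

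By Lemma 13, the maxima in (7) sum over $u\in R$ to at most $r(R,C)+1$. So the terms $\|S_lQ\|^2$ in (6) total at most $(k+1)(r(R,C)+1)$. Since $D$ is symmetric, the same argument on columns bounds the total of the terms $\|PS_l\|^2$ by $(k+1)(r(C,R)+1)$. ∎

Before the refinement is stable, (4) controls a class only relative to the classes of the previous round. The next lemma covers this situation.

**Lemma 9.** *Let $\kappa=k+2$, $R'\subseteq R\subseteq U$, and $C'\subseteq C\subseteq U$. Then*
$$\operatorname{td}(R',C')\le2\kappa\big(r(R',C)+r(C',R)+2\big)+2\kappa^2(\kappa+2).$$

*Proof.* Transcendence degree is subadditive, so it suffices to prove half of this bound in each graph. Restrict all four sets to one graph. This does not increase $r(R',C)$ or $r(C',R)$. We may assume that $D_{R'\times C'}$ has a nonzero entry.

By (1), the matrix $M=D_{R'\times C}$ has rank at most $\kappa$. Choose a basis of its row space, indexed by $J\subseteq R'$, and let $Y$ have these rows as its columns. Then row $u$ of $M$ is $M_u=Ye_u$ for a unique vector $e_u$. For $u\in J$, the $e_u$ are the standard basis vectors. Let $E$ be the matrix with rows $e_u$. We claim that
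$$\operatorname{td}(E)\le\kappa b,\qquad b=r(R',C)+1+\kappa(\kappa+1)/2. \tag{8}$$

Let $Q$ be the orthogonal projection onto the column space of $Y$. For a derivation $\partial$, we have $\partial M_u=Y\partial e_u+(\partial Y)e_u$, and therefore
$$\|Q\,\partial M_u\|^2=\|\partial M_u\|^2-\|(I-Q)(\partial Y)e_u\|^2 .$$
View each term as a quadratic form in $\partial$. The first form on the right depends linearly on $\mu_u^C$. The second is a combination of at most $\kappa(\kappa+1)/2$ fixed forms, with coefficients $e_{ui}e_{ui'}$. So the forms on the left, for $u\in R'$, span a space of dimension at most $b$.

Choose at most $b$ nodes whose forms span this space, and require $Q\,\partial M_u=0$ at these nodes. This imposes at most $\kappa b$ linear conditions on $\partial$. Under them, every form in the span vanishes at $\partial$, so $Q\,\partial M_u=0$ for all $u\in R'$.

Taking $u\in J$, where $\partial e_u=0$, gives $Q\,\partial Y=0$. For every $u$, it follows that $Y\partial e_u=Q\,\partial M_u=0$, and hence $\partial e_u=0$. Thus $\partial\mapsto\partial E$ has rank at most $\kappa b$, and (3) yields (8).

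The same argument applied to $D_{C'\times R}$ gives a set $J'\subseteq C'$ and a matrix $E'$. Since $C'\subseteq C$, $J\subseteq R$, and $D$ is symmetric,
$$D_{R'\times C'}=E\,D_{J\times C'}=E\,D_{J\times J'}\,E'^{\top}.$$
The transcendence degree of this matrix is therefore at most
$$\operatorname{td}(E)+\operatorname{td}(E')+\kappa^2\le\kappa\big(r(R',C)+r(C',R)+2\big)+\kappa^2(\kappa+2).\qquad∎$$

**Proving the simulation result.**

*Proof of Theorem 4.* We set all biases involving `[cls]` to zero. In each case, we choose an analytic $\rho$ independently of the input and take the GDT from Proposition 5. It then suffices to compare $\xi$ with $\chi$ on an arbitrary pair of graphs. The claim about `[cls]` follows because $\xi^{T+1}(\mathtt{[cls]})$ records the number of nodes of each $\xi^T$-color.

Suppose that some $s_0$ has the property
$$r(R',C)=0\quad\text{for all }s\ge s_0,\text{ all }(s+1)\text{-classes }R',\text{ and all }s\text{-classes }C. \tag{9}$$
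Then $\chi^t$ is constant on every $(s_0+t)$-class. This is clear for $t=0$. For the induction step, two nodes in one $(s_0+t+1)$-class have the same $\chi^t$-color. By (9), they also see the same multiset of distances to each $(s_0+t)$-class, on which $\chi^t$ is constant. So their $\chi^{t+1}$-colors agree. It remains to verify (9) in each case.

*(a)* By Lemma 7, choose $\rho$ to be $2n^2$-generic. The two graphs have at most $2n+2$ tokens, initially in at least two color classes. Once a round of (2) splits no class, no later round does. So the partition is stable from round $s_0=2n$ on.

Let $R,C$ be stable classes. Let $r$ be the dimension of the joint span of the vectors $\mu_u^C-\mu_w^C$ with $u,w\in R$ and the vectors $\mu_v^R-\mu_{v'}^R$ with $v,v'\in C$. These integer vectors are supported on
$$\Lambda=\{d(u,v),\,d(v,u):(u,v)\in\Pi(R,C)\}.$$
This set has at most $2n^2$ elements, and $\operatorname{td}(\Lambda)=\operatorname{td}(R,C)$. By (4), the vectors are orthogonal to every $K_j$. If $r\ge1$, then Definition 6 and Lemma 8 give
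$$hr\le\operatorname{td}(R,C)<(k+1)(2r+2)\le(4k+4)r,$$
contradicting $h\ge4k+4$. So $r=0$ and (9) holds. Since the partition is stable, every $\chi^t$ is constant on the $2n$-classes.

*(b)* Again let $\rho$ be $2n^2$-generic. Put $\kappa=k+2\ge3$ and $q=h/(4\kappa)>1$. Let $f_s$ be the maximum of $\operatorname{td}(R,C)$ over all $s$-classes $R,C$. By (4) and Definition 6, every $(s+1)$-class $R'$ and $s$-class $C$ satisfy
$$r(R',C)\le\operatorname{td}(R',C)/h\le f_s/h. \tag{10}$$
Applying Lemma 9 to two $(s+1)$-classes and the $s$-classes containing them gives
$$f_{s+1}\le f_s/q+2\kappa^3+4\kappa^2+4\kappa .$$

We claim that
$$f_s<\frac h2\Big(1+\frac n{q^{s+1}}\Big).$$
For $s=0$, equation (1) gives $f_0\le2kn<2\kappa n=hn/(2q)$. The induction step follows from the recurrence, because $h/(2q)=2\kappa$ and $2\kappa^3+4\kappa^2+6\kappa\le4\kappa^3\le h/2$.

For $s\ge s_0=\lfloor\log n/\log q\rfloor$, we have $q^{s+1}>n$ and hence $f_s<h$. Now (10) gives (9).

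*(c)* Let $\rho(a,D)=\langle\eta,a\rangle$, where the entries of $\eta$ are real algebraic numbers that are linearly independent over $\mathbb Q$. Distinct rational parts then have distinct algebraic biases. As in Stoll et al. (2025), the Lindemann–Weierstrass theorem shows that (4) forces $\mu_u^C=\mu_w^C$. So (9) holds with $s_0=0$, for graphs of any size.

*(d)* We use power sums, as in Zaheer et al. (2017). Let $\rho_j(a,D)=jD$ for $j\in[n-1]$, and take $u,w,C$ as in (4). We have $u\in C$ if and only if $w\in C$, so the diagonal terms cancel.

List the remaining numbers $\exp(D_{uv})$ with $v\in C$, pad the list with zeros to length $n-1$, and do the same for $w$. By (4), the two lists have the same first $n-1$ power sums. By Newton's identities, they agree as multisets. Hence $\mu_u^C=\mu_w^C$, and (9) holds with $s_0=0$. ∎

### B.2 Upper bound on the expressivity of the GDT

Together with Proposition 5, the next result gives the fourth statement of Theorem 1.

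**Proposition 10.** *For every GDT, with or without LayerNorm, $X^t_u$ is a function of $\xi^t(u)$. For every node $u$, the color $\xi^t(u)$ is a function of $\chi^t(u)$. Neither function depends on the graph.*

*Proof.* The first claim is clear for $t=0$. Assume it for $t$. In head $j$, the query–key product of $u$ and $v$ is then a function $A(\xi^t(u),\xi^t(v))$, and the value of $v$ is a function $\mathrm{val}(\xi^t(v))$. Let $M_{j\gamma}$ denote the sums in (2). The output of the head at $u$ is
$$\frac{\sum_\gamma M_{j\gamma}\,e^{A(\xi^t(u),\gamma)}\,\mathrm{val}(\gamma)}{\sum_\gamma M_{j\gamma}\,e^{A(\xi^t(u),\gamma)}},$$
which is a function of $\xi^{t+1}(u)$. All other operations in the layer act on each token separately.

For the second claim, let $\mathcal H^t$ be the multiset of $\chi^t$-colors of the graph. We show by simultaneous induction that $\chi^t(u)$ determines $\xi^t(u)$ and that $\mathcal H^t$ determines $\xi^t(\mathtt{[cls]})$. Both are clear for $t=0$.

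The color $\chi^{t+1}(u)$ determines $\chi^t(u)$, $\mathcal H^t$, and the multiset of pairs $(d(u,v),\xi^t(v))$ over all nodes $v$. It therefore determines $\xi^{t+1}(u)$. Likewise, $\mathcal H^{t+1}$ determines $\mathcal H^t$, hence the multiset of $\xi^t$-colors of all tokens, and hence $\xi^{t+1}(\mathtt{[cls]})$. ∎

## C Proofs of Section 3

All node labels in this section are zero. We use a standard consequence of the Borsuk–Ulam theorem: a continuous map from a nonempty open subset of $\mathbb R^q$ to $\mathbb R^{q'}$ with $q'<q$ is not injective.

**Proof of Theorem 2.** Let $a\equiv0$.

For the first statement, $k+1$ is even, so the edges of the complete graph on $k+1$ nodes split into $k$ perfect matchings. For $\tau\in\mathbb R^k$, let $D(\tau)$ equal $\tau_i$ on the $i$-th matching.

At $\tau=(1,\dots,1)$, this describes a regular simplex, and the Gram matrix $\Gamma$ of Section 2.1 is positive definite. It stays positive definite nearby. So there is a nonempty open set of strictly increasing vectors $\tau$ for which $D(\tau)$ is a squared Euclidean distance matrix in $\mathbb R^k$.

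Since $h<k$, two distinct vectors $\tau,\tau'$ in this set satisfy
$$\sum_iK_j(0,\tau_i)=\sum_iK_j(0,\tau'_i)\quad\text{for all }j\in[h].$$
By induction on $t$, all nodes of both graphs have the same $\xi^t$-color, and the two `[cls]` tokens also share a color. Proposition 10 gives identical embeddings in every layer. However, every node of the first graph sees the real distances $0,\tau_1,\dots,\tau_k$, while every node of the second sees $0,\tau'_1,\dots,\tau'_k$. So their $\chi^1$-colors differ.

For the other two statements, place a node $u$ at the origin of the line and the other nodes at $0<\tau_1<\dots<\tau_{n-1}$. The color $\chi^1(u)$ determines $\tau$. By Proposition 10, $X^1_u$ depends on $\tau$ only through the $h$ continuous functions $\sum_iK_j(0,\tau_i^2)$. These cannot determine $\tau$ if $h<n-1$. Similarly, $\tau\mapsto X^T_u$ is continuous for every $T$, so it is not injective if the embedding dimension is less than $n-1$. ∎

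**Proof of Proposition 3.** Let $q=\lfloor\log_2n\rfloor$ and $0<\tau_1<\dots<\tau_q$. Take the hypercube graph on $\{0,1\}^q$ and place node $u$ at $\sum_iu_i\tau_i$. An edge in direction $i$ has real part $\tau_i^2$ and a rational part marking adjacency. All other pairs have $d=0$.

Every node sees the same multiset of distances, and this multiset determines $\tau$. If $h<q$, then two different vectors $\tau$ give the same $h$ sums $\sum_vK_j(u,v)$. As in the previous proof, the two graphs have identical embeddings in every layer but different $\chi^1$-colors. ∎

## D Additional technical proofs

The following tools are known, and we include short proofs for completeness. Lemmas 11 and 12 are variants of the finite witness theorem and the discrimination property in Amir et al. (2023). Lemma 13 is the Auerbach-basis bound on total sensitivity; compare Langberg and Schulman (2010).

**Lemma 11.** *Let $F_1,\dots,F_p\colon\mathbb R^\Delta\times\mathbb R^q\to\mathbb R$ be analytic, with $p>\Delta$. For almost every $(\theta_1,\dots,\theta_p)$, the following holds for all $z$. If $F_i(z;\theta_i)=0$ for all $i$, then $F_i(z;\cdot)\equiv0$ for some $i$.*

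*Proof.* Suppose that $F_i(z;\theta_i)=0$ and $F_i(z;\cdot)\not\equiv0$ for all $i$. By analyticity, each $F_i(z;\cdot)$ vanishes to finite order at $\theta_i$. So some partial derivative $\tilde F_i$ of $F_i$ in $\theta$, possibly of order zero, satisfies $\tilde F_i(z;\theta_i)=0$ and $\nabla_\theta\tilde F_i(z;\theta_i)\ne0$.

For each of the countably many choices of these derivatives, the points $(z,\theta_1,\dots,\theta_p)$ satisfying these conditions form a manifold of dimension $\Delta+pq-p<pq$, or the empty set. The projection of each such set to the parameters has measure zero. ∎

**Lemma 12.** *Let $\sigma$ be analytic and non-polynomial, and let $y_1,\dots,y_N$ be distinct vectors. If $\sum_i\lambda_i\,\sigma(\langle\eta,y_i\rangle+b)=0$ for all $\eta,b$, then $\lambda=0$.*

*Proof.* Choose $\eta_0$ such that the numbers $s_i=\langle\eta_0,y_i\rangle$ are distinct. Put $\eta=\tau\eta_0$ and differentiate $l$ times at $\tau=0$. This gives $\sigma^{(l)}(b)\sum_i\lambda_is_i^l=0$ for all $b$. No derivative of $\sigma$ vanishes identically, so $\sum_i\lambda_is_i^l=0$ for all $l\ge0$. The Vandermonde matrix of the $s_i$ is invertible, so $\lambda=0$. ∎

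**Lemma 13.** *Let $R$ be finite, and let $\mathcal F\subseteq\mathbb R^R$ be a subspace of dimension $r$. Then*
$$\sum_{u\in R}\max\{|g(u)|:g\in\mathcal F,\ \|g\|_1\le1\}\le r .$$

*Proof.* Choose $g_1,\dots,g_r$ in the $\ell_1$ unit ball of $\mathcal F$ that maximize the absolute determinant with respect to a fixed basis of $\mathcal F$. By Cramer's rule, every $g$ in this ball is a combination of the $g_i$ with coefficients of absolute value at most 1. Hence $|g(u)|\le\sum_i|g_i(u)|$ for all $u$. Summing over $u$ gives the bound $\sum_i\|g_i\|_1\le r$. ∎
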